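# Test-Time Training on Held-Out Splits Provably Reverses In-Context Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test-time training (TTT) usually adapts an in-context learner by splitting the prompt many times into a context and held-out queries. We prove that, run long enough on noisy labels, this procedure changes the sign of in-context learning. The reason is a general law: the splitting scheme acts through one explicit number $\rho$, and gradient flow drives the model's response to a demonstration toward $\rho$ times the response of empirical risk minimization. Reshuffled $K$-fold training has $\rho=-(K-1)$. We prove convergence to this response for softmax transformers of any depth over a finite vocabulary, equipped with an adapter and with all weights trained. The law also gives a remedy. If the query is drawn from its own context with probability $2n/(N+n)$, then $N$ examples in the weights and $n$ new ones in the context match empirical risk minimization on all $N+n$. For one-layer linear attention we find sharp thresholds in a growing number of folds: converged TTT is consistent if and only if $K=o(N)$, and matches least squares if and only if $K=o(\sqrt N)$.

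## 1 Introduction

A pretrained transformer can use labeled examples in two ways. In-context learning (ICL) places them in the prompt (Brown et al., 2020). Test-time training takes gradient steps on them (Sun et al., 2020). The two are often combined by training the model to predict some of the examples while the others serve as context. Akyürek et al. (2025) do this with leave-one-out splits, and tabular models such as TabPFN (Hollmann et al., 2025) are fine-tuned on random splits (Thomas et al., 2024). Each query is kept out of its own context so that its label cannot be copied.

Gozeten et al. (2025) analyzed one gradient step on a single split for one-layer linear attention, and showed that it helps by storing the task in the weights. They left $K$-fold training, softmax attention and depth open. With a single split the context never changes, so the training loss cannot measure how the model reacts to a change of context. With many splits it can. This leads to our question:

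> *What kind of in-context learner does a transformer become when the same examples serve as both its contexts and its queries?*

**Contributions.** It becomes a card counter. Once the weights have absorbed the prompt, a label that is frequent in the context is known to be rare among the held-out examples, and the model learns to bet against its context. We make this precise in four results.

1. *A response law (Theorem 5.2).* Gradient flow first fits the task. On a slower time scale it descends the distance between the model's response to a demonstration and $\rho$ times that of empirical risk minimization (ERM). The number $\rho$ depends only on the splitting scheme. It is negative for every scheme in our class that holds the query out and uses a constant fraction of the prompt as context.
2. *Reversal in softmax transformers (Theorems 5.4 and 5.7).* Over a finite vocabulary this distance tends to zero. Showing the adapted model the pair $(x,y)$ then makes it less likely to answer $y$ on $x$. For real-valued inputs we prove the change of sign at minimizers of the loss.
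3. *The optimal leak (Corollary 5.6).* With a fresh context, the reversed model has $K(2K-1)$ times the excess risk of ordinary fine-tuning. Leaking the query at the right rate turns the slow phase into gradient flow on the test risk itself.
4. *The number of folds (Theorems 4.2 and 5.5).* We solve $K$-fold TTT in the linear attention model, with noise and at convergence. Leave-one-out TTT fails even with its own prompt as context, for both linear and softmax attention.

## 2 Related Work

Earlier work bears on our results in three ways.

**In-context learning.** Linear attention implements preconditioned gradient descent on its context (Ahn et al., 2023). Training can weaken the use of context. Meta-learners may ignore it (Yin et al., 2020), and ICL can fade during pretraining (Singh et al., 2023). Lee et al. (2026) quantify forgetting in linear attention under population fine-tuning losses. Malu et al. (2026) find that fine-tuning with random contexts weakens ICL, while contexts similar to the query encourage copying. We study a different cause, the reuse of a finite sample, and determine the sign and size of the response it leaves.

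**Test-time training.** Kuwataka and Suzuki (2025) extend the theory of Gozeten et al. (2025) to single-index tasks, using separate samples for separate stages. Wakayama (2026) analyzes a few leave-one-out steps in a linearized model, with a benchmark that treats the residuals as signal plus independent Gaussian noise. The dependence between splits, which produces our results, does not enter these risk formulas.

**Leakage and slow dynamics.** It is known that a leave-one-out average reveals the omitted label (Prokhorenkova et al., 2018). Austin et al. (2024) observe the resulting negative correlation between training and test folds, and construct a predictor that exploits it. We show that gradient training finds such predictors, and identify which ones. Our expansion of the loss uses influence functions (Hampel, 1974), and its cross term is the penalty that Stone (1977) found in cross-validation. The reduction to a flow on a manifold of minimizers follows ideas of Katzenberger (1991) and Li et al. (2022). The path-length argument comes from Oymak and Soltanolkotabi (2019) and Chizat et al. (2019).

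## 3 Problem Setup

**Notation.** We write $\delta_z$ for a point mass, $\mathbf 1$ for the all-ones vector and $\|\cdot\|_F$ for the Frobenius norm. In asymptotic statements the task and architecture are fixed and $N\to\infty$. Constants $C$ do not depend on $N$.

**In-context learning and test-time training.** The prompt consists of $N$ independent examples $z_i=(x_i,y_i)\sim P$, with empirical distribution $\hat\mu$. We consider models $f_\theta(x;\mu)$ that see a context through its empirical distribution $\mu$, as transformers without positional encodings do (Furuya et al., 2025).

An *episode* is a pair $(c,I)$. The probability vector $c\in\mathbb R^N$ specifies the context $\mu_c=\sum_i c_i\delta_{z_i}$, and $I$ is the index of the query. A *design* is a law of $(c,I)$ that does not depend on the data. TTT minimizes
$$\hat{\mathcal L}(\theta)=\mathbb E_{\rm ep}\big[\mathrm{loss}\big(f_\theta(x_I;\mu_c),y_I\big)\big],\tag{1}$$
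where $\mathbb E_{\rm ep}$ averages over episodes. The design is *balanced* if $I$ is uniform and $\mathbb E_{\rm ep}c=\mathbf 1/N$. For a balanced design with nonconstant $c$, define
$$\kappa=\mathbb E_{\rm ep}\|c-\mathbf 1/N\|^2,\qquad \rho_N=\frac{\mathbb E_{\rm ep}[c_I]-1/N}{\kappa}.\tag{2}$$
Here $c_I$ is the share of the context occupied by the query itself. If the query is always held out, then $\rho_N=-1/(N\kappa)<0$.

**Designs.** The *$K$-fold design* fixes a partition into $K$ equal folds, draws the query from a random fold, and uses the other folds as context. The case $K=N$ is *leave-one-out*.

The *$\pi$-leaky split* takes a uniformly random set of $n$ examples as context. With probability $\pi$ the query is uniform in this set, and otherwise it is uniform among the other $k=N-n$ examples. It has
$$\kappa=\frac1n-\frac1N,\qquad \rho_N=\frac{N\pi-n}{k}.\tag{3}$$
The case $\pi=0$, $k=N/K$ is the $K$-fold loss averaged over all partitions. We call it *reshuffled $K$-fold*. Its coefficient is $\rho_N=-(K-1)$.

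Let $q$ be the conditional law of $I$ given $c$. A sequence of balanced designs is *regular* if $\kappa\to0$, $\rho_N\to\rho\in\mathbb R$, and
$$\mathbb E_{\rm ep}\|c-\mathbf 1/N\|^4=O(\kappa^2),\qquad \mathbb E_{\rm ep}\|q-\mathbf 1/N\|^2=O(\kappa),\qquad \|\mathrm{Cov}(c)\|_F=o(\kappa).$$
The last condition asks for many different contexts. Leaky splits with fixed $\pi$ and $n/N\to\nu\in(0,1)$ are regular (Appendix A).

**Architecture.** A *softmax transformer* embeds context tokens and the query by linear maps or lookup tables. In each layer, every head adds to each token state $h$ the vector
$$\frac{\int \exp\big(h^\top W_{QK}\,h(z)\big)\,W_V\,h(z)\,d\mu(z)}{\int \exp\big(h^\top W_{QK}\,h(z)\big)\,d\mu(z)}.\tag{4}$$
Here $h(z)$ is the current state of the context token $z$, and $W_{QK},W_V$ are square matrices. A residual MLP with a real-analytic activation, such as GELU, follows. The final state of the query is $e(x;\mu)$, and the output is $W_{\rm out}e(x;\mu)$. The depth and number of heads are arbitrary. Appendix A defines smoothness in $(\theta,\mu)$ and verifies it for these models.

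**A first sign of reversal.** Consider any design whose query is uniform outside a context of $n$ distinct examples. Let $\mathcal L_{\rm in}$ be the loss (1) with the query drawn uniformly from inside the context instead. Let $\mathcal L_0$ be the infimum, over all weights and all single contexts, of the average loss on the $N$ examples.

**Proposition 3.1.** *For every model, loss, prompt and $\theta$,*
$$\mathcal L_{\rm in}(\theta)-\mathcal L_0\ \ge\ \frac kn\big(\mathcal L_0-\hat{\mathcal L}(\theta)\big).$$

So once the TTT loss falls below $\mathcal L_0$, the model predicts the examples it can see worse than those it cannot.

## 4 Analysis for Linear Attention

We begin with the model of Gozeten et al. (2025), normalized by the context length:
$$f_W(x;\mu)=x^\top W\int x'y'\,d\mu(x',y'),\qquad W\in\mathbb R^{d\times d}.$$
Let $x\sim\mathcal N(0,I_d)$ and $y=x^\top\beta+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$. Assume $d\ge2$, $\beta\ne0$ and $\sigma>0$.

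We use the squared loss and the $K$-fold design with folds of size $k=N/K$. Let $W_{\rm TT}$ be the limit of gradient descent, with a small enough step size, from any fixed initial matrix. With the whole prompt as context, the adapted model uses the regression vector $W_{\rm TT}u$, where $u=N^{-1}\sum_i x_iy_i$.

For few folds there is an exact formula in every dimension.

**Proposition 4.1.** *Let $2\le K\le d$ and $k\ge d+2$. Almost surely, the regression vector that the adapted model produces from any $K-1$ folds is the least-squares fit to the remaining fold. Moreover,*
$$\mathbb E\|W_{\rm TT}u-\beta\|^2=\frac{\sigma^2d}{N-K(d+1)}.$$

The model has learned to regress on the examples missing from its context. With many folds, this behavior shapes the whole matrix $W_{\rm TT}$. Let $P_\perp$ project onto $\beta^\perp$, let $\hat\beta$ be the least-squares fit to the whole prompt, and set
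$$v=\|\beta\|^2+\sigma^2,\qquad \omega_k=\frac{\sigma^2}{(k+1)v+(d-1)\sigma^2}.$$

**Theorem 4.2.** *Let $K\to\infty$, with any sequence of fold sizes $k\ge1$. Then*
$$\frac{W_{\rm TT}}{K-1}=-k\omega_kP_\perp+O_P(K^{-1/2}),\qquad W_{\rm TT}u=\big(1-(d-1)\omega_k\big)\beta+O_P(N^{-1/2}).$$
*If also $k\to\infty$, then $k\,(W_{\rm TT}u-\hat\beta)\to-(d-1)\sigma^2\beta/v$ in probability.*

Pretraining on isotropic tasks gives a positive multiple of $I_d$. After TTT, a long context from a new task $\beta'\perp\beta$ yields, to leading order, a *negative* multiple of $\beta'$. On the original task we obtain two thresholds.

**Corollary 4.3.** *Let $K\to\infty$. Then $W_{\rm TT}u\to\beta$ in probability if and only if $K=o(N)$. Also $\sqrt N(W_{\rm TT}u-\hat\beta)\to0$ in probability if and only if $K=o(\sqrt N)$. For leave-one-out,*
$$W_{\rm TT}u\ \to\ \frac{2v}{2v+(d-1)\sigma^2}\,\beta\quad\text{in probability}.$$

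For example, take $d=100$ and $\|\beta\|=\sigma$. The initial matrix $W=I_d$ recovers $\beta$ as $N\to\infty$. After leave-one-out TTT, the limit is $\frac4{103}\beta$.

## 5 Analysis for General Architectures

In this section the examples lie in a compact set $\mathcal Z\subset\mathbb R^{d+1}$, which may be finite. Let $\theta_N(t)$ solve $\dot\theta=-\nabla\hat{\mathcal L}(\theta)$ from the pretrained weights $\theta_0$.

### 5.1 The Response Law

**Assumption 5.1.**

(a) The loss of $f_\theta(\cdot\,;\mu)$ on an example $z$ equals $\ell(F(\theta,\mu);z)$ for a smooth map $F$ into $\mathbb R^p$. The function $\ell(w;z)\ge0$ is infinitely differentiable, and convex in $w$. The risk $R(w)=\mathbb E\,\ell(w;z)$ has a minimizer $w^*$ with $H=\nabla^2R(w^*)\succ0$.

(b) Gradient flow on $\theta\mapsto R(F(\theta,P))$ from $\theta_0$ converges to a point $\theta_1$ with $F(\theta_1,P)=w^*$. The Jacobian $J(\theta)=\partial_\theta F(\theta,P)$ has rank $p$ at $\theta_1$.

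For a softmax transformer over a finite vocabulary, $F$ is the table of logits. For linear attention it is the regression vector. Part (b) says that the weights can fit the task. We verify it in Corollary 5.3 and Theorem 5.4.

The *response* of the model to a demonstration $z$, and the response of ERM, are the influence functions
$$\varphi_\theta(z)=\frac{d}{d\epsilon}F\big(\theta,(1-\epsilon)P+\epsilon\delta_z\big)\Big|_{\epsilon=0},\qquad \varphi^*(z)=-H^{-1}\nabla\ell(w^*;z).$$
Adding $z$ to a context of $n$ examples from $P$ changes $F$ by $\varphi_\theta(z)/n+o_P(1/n)$. We compare responses in the inner product $\langle\varphi,\varphi'\rangle=\mathbb E[\varphi(z)^\top H\varphi'(z)]$. Let $\Pi(\theta)$ be the orthogonal projection onto $\ker J(\theta)$, and let $\hat w$ be the ERM solution on the prompt.

**Theorem 5.2 (Response law).** *Suppose Assumption 5.1 holds and the design is regular. Define*
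$$\Phi(\theta)=\tfrac12\|\varphi_\theta-\rho\,\varphi^*\|^2.$$
*Let $\vartheta$ solve*
$$\dot\vartheta=-\Pi(\vartheta)\nabla\Phi(\vartheta),\qquad\vartheta(0)=\theta_1,\tag{5}$$
*on an interval $[0,T]$ on which $J(\vartheta)$ has rank $p$. Then for every $\tau\in(0,T]$,*
$$\theta_N(\tau/\kappa)\to\vartheta(\tau)\ \text{ in probability},\qquad F\big(\theta_N(\tau/\kappa),\hat\mu\big)=\hat w+O_P(\kappa).$$

After rescaling time, the design enters only through $\rho$. The second conclusion shows why the drift is easy to miss. With its own prompt as context, the model agrees with ERM throughout, while its response to context changes.

The sign of the response can be determined without any assumption on capacity.

**Corollary 5.3.** *Suppose Assumption 5.1(a) holds and the model ends in a trainable affine layer, so that $F=b+UF_0(\theta',\mu)$ with $\theta=(b,U,\theta')$. Then Assumption 5.1(b) holds for every $\theta_0$, and (5) has a solution for all time. Every accumulation point of this solution as $\tau\to\infty$ satisfies*
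$$\|\varphi_\theta\|^2=\rho\,\langle\varphi_\theta,\varphi^*\rangle.$$

If the query is always held out, then $\rho\le0$. The limiting response is then either zero or negatively correlated with that of ERM. Among regular designs, a positive limiting correlation requires placing queries in their own context more often than chance would.

### 5.2 Softmax Transformers

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be finite with $|\mathcal Y|\ge2$, and let $P$ have full support. We use the cross-entropy loss, with the logit of one class fixed at zero.

Call a transformer *sensitive* if the states $e(x;P)$, $x\in\mathcal X$, are distinct and each map $\mu\mapsto e(x;\mu)$ has an injective derivative at $P$ on the simplex. If the hidden width is at least $|\mathcal Z|$, almost every choice of weights is sensitive (Lemma C.3).

We attach an adapter of width $m$ and scale $\alpha$:
$$f_\theta(x;\mu)=W_{\rm out}\,e(x;\mu)+\alpha A\tanh\big(Ue(x;\mu)+b\big).$$
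Initially $A=0$, so training starts at the pretrained model. All weights, including those of the transformer, are trained.

**Theorem 5.4 (Reversal).** *Fix a sensitive pretrained transformer, a regular design and $m\ge|\mathcal X||\mathcal Z|$. For almost every initial $(U,b)$ there are $\alpha_0,C,\lambda>0$ such that, for all $\alpha\ge\alpha_0$ and $\tau>0$,*
$$\big\|\varphi_{\theta_N(\tau/\kappa)}-\rho\,\varphi^*\big\|\le Ce^{-\alpha^2\lambda^2\tau}+o_P(1).$$

When $\varphi_\theta=\rho\varphi^*$, adding the demonstration $(x,y)$ to a context of length $n$ changes the predicted probability of $y$ at $x$, to leading order, by
$$\rho\cdot\frac{1-P(y\mid x)}{n\,P(x)}.$$
A learner that counts frequencies has coefficient $1$ here. After reshuffled $K$-fold TTT, the coefficient is $-(K-1)$.

Leave-one-out is not regular, since $\rho_N=-(N-1)$. As in Section 4, it damages the prediction made from the prompt itself.

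**Theorem 5.5 (Leave-one-out).** *Let $\mathcal Y=\{\pm1\}$, and let the logit be $a^\top\tanh(Ue(x;\mu)+b)$ with $m\ge|\mathcal Z|+1$ and a sensitive transformer. Train only $a$, by gradient descent on the leave-one-out loss, with a small enough step size and any initial value. For almost every $(U,b)$, with probability tending to one as $N\to\infty$, the following holds. As the number of steps grows, the TTT loss tends to $0$, and the test loss with the whole prompt as context tends to $\infty$.*

The model has fixed size, and every input occurs many times with both labels. It cannot reach zero loss by memorizing a label for each input. It does so by reading off which example is missing from the context.

### 5.3 The Cost of Reversal and the Optimal Leak

Gozeten et al. (2025) evaluate the adapted model on a fresh context. One may also reuse part of the prompt. Theorem 5.2 gives the risk in both cases.

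**Corollary 5.6.** *In Theorem 5.2, take a $\pi$-leaky split with $n/N\to\nu\in(0,1)$, and put $\varphi=\varphi_{\vartheta(\tau)}$. For the contexts $\tilde\mu$ below, $2N\big[R(F(\theta_N(\tau/\kappa),\tilde\mu))-R(w^*)\big]$ converges in distribution. The mean of the limit is*
$$\mathcal E=\begin{cases}\|\varphi^*\|^2+(\nu^{-1}-1)\|\varphi\|^2&\text{for the first $n$ examples of the prompt},\\[2pt] \|\varphi^*-\varphi\|^2+\nu^{-1}\|\varphi\|^2&\text{for $n$ fresh examples}.\end{cases}$$
*If $\pi=2\nu/(1+\nu)$, then for a fresh context*
$$\mathcal E=\frac{\|\varphi^*\|^2}{1+\nu}+\frac{2(1+\nu)}{\nu}\,\Phi(\vartheta(\tau)).\tag{6}$$

ERM on the prompt has $\mathcal E=\|\varphi^*\|^2$. The first term of (6) is the value for ERM on all $N+n$ examples. With this leak, therefore, (5) is a gradient flow on the fresh-context risk, for every model satisfying Assumption 5.1.

In the setting of Theorem 5.4, the ratio $\mathcal E/\|\varphi^*\|^2$ has the following limits as $\tau\to\infty$.

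| Design | $\rho$ | Reused context | Fresh context |
|---|---|---|---|
| Reshuffled $K$-fold, $\pi=0$ | $-(K-1)$ | $K$ | $K(2K-1)$ |
| Leak at the chance rate, $\pi=\nu$ | $0$ | $1$ | $1$ |
| $\pi=2\nu/(1+\nu)$ | $\frac{\nu}{1+\nu}$ | $1+\frac{\nu(1-\nu)}{(1+\nu)^2}$ | $\frac1{1+\nu}$ |

The last design is the unique best leaky split for a fresh context. It makes each example in the context twice as likely to be the query as each example outside. This is the prediction rule of a Pólya urn (Blackwell and MacQueen, 1973).

### 5.4 Real-Valued Inputs

A softmax transformer on real-valued inputs need not satisfy Assumption 5.1(a). The change of sign persists if the weights have enough room to store the task.

We use the squared loss and predict $g(x)+f_\theta(x;\mu)$. Here $f_\theta$ is a softmax transformer and $g$ is a trainable polynomial of degree at most $N^{1/(d+1)}$. Let $\varphi_\theta(x;z)$ be the response of $f_\theta(x;\cdot)$ to $z$. For independent $z=(x,y)$ and $z'$ from $P$, set
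$$V(\theta)=\mathbb E\,\varphi_\theta(x;z')^2,\qquad D(\theta)=\mathbb E\big[(y-\mathbb E[y\mid x])\,\varphi_\theta(x;z)\big].$$
Thus $D>0$ means that an unusually high label tends to raise the prediction at its own input.

**Theorem 5.7.** *Take a $\pi$-leaky split with $n/N\to\nu\in(0,1)$, and a compact set $\Theta$ of weights. There is a random variable $L_N$, not depending on $\theta$, such that uniformly on $\Theta$,*
$$\min_g\hat{\mathcal L}(\theta,g)=L_N+\kappa\big(V(\theta)-2\rho D(\theta)+o_P(1)\big).$$
*Suppose further that $\rho\ne0$, that $D\not\equiv0$ on $\Theta$, and that $\Theta$ is closed under multiplying $W_{\rm out}$ by numbers in $[-1,1]$. Then there is $c_0>0$ such that, with probability tending to one, every minimizer over $\Theta$ satisfies $\rho D(\theta)\ge c_0$.*

Held-out splits therefore force $D<0$.

## 6 Discussion

We have determined what repeated splitting of a prompt teaches an in-context learner. The model first stores the task in its weights, which is the benefit identified by Gozeten et al. (2025). It then learns the correlation between context and query that the design creates. Holding the query out makes this correlation negative, and a suitable leak makes it correct for fresh data.

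The asymptotic results concern a fixed transformer, a long prompt and full-batch training. For reshuffled $K$-fold training the reversal takes time of order $N$, so it is compatible with gains from a few steps. It also needs residual noise, since $\varphi^*=0$ when $w^*$ fits every label. We have not run experiments. Positional encodings, stochastic gradients, and models large enough to memorize individual labels remain open.

## References

- Ahn, K., Cheng, X., Daneshmand, H., and Sra, S. (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*.
- Akyürek, E., et al. (2025). The surprising effectiveness of test-time training for few-shot learning. *ICML*.
- Austin, G. I., Pe'er, I., and Korem, T. (2024). Distributional bias compromises leave-one-out cross-validation. arXiv:2406.01652.
- Blackwell, D., and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Annals of Statistics*.
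- Brown, T., et al. (2020). Language models are few-shot learners. *NeurIPS*.
- Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.
- Furuya, T., de Hoop, M. V., and Peyré, G. (2025). Transformers are universal in-context learners. *ICLR*.
- Gozeten, H. A., Ildiz, M. E., Zhang, X., Soltanolkotabi, M., Mondelli, M., and Oymak, S. (2025). Test-time training provably improves transformers as in-context learners. arXiv:2503.11842.
- Hampel, F. R. (1974). The influence curve and its role in robust estimation. *JASA*.
- Hollmann, N., et al. (2025). Accurate predictions on small data with a tabular foundation model. *Nature*.
- Katzenberger, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*.
- Kuwataka, K., and Suzuki, T. (2025). Test time training enhances in-context learning of nonlinear functions. arXiv:2509.25741.
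- Lee, C., Sohn, J., and Lee, K. (2026). Fine-tuning without forgetting in-context learning: A theoretical analysis of linear attention models. arXiv:2602.23197.
- Li, Z., Wang, T., and Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- Malu, D., Malu, D., Nemiwal, A., and Sarawagi, S. (2026). Contrast matters: Understanding robustness of in-context fine-tuning to target-context relatedness. arXiv:2604.01601.
- Oymak, S., and Soltanolkotabi, M. (2019). Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*.
- Prokhorenkova, L., et al. (2018). CatBoost: Unbiased boosting with categorical features. *NeurIPS*.
- Singh, A. K., et al. (2023). The transient nature of emergent in-context learning in transformers. arXiv:2311.08360.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR*.
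- Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *JRSS B*.
- Sun, Y., et al. (2020). Test-time training with self-supervision for generalization under distribution shifts. *ICML*.
- Thomas, V., et al. (2024). Retrieval & fine-tuning for in-context tabular models. arXiv:2406.05207.
- Wakayama, T. (2026). A decision-theoretic view of test-time training: When, how far, and which directions to adapt. arXiv:2606.15569.
- Yin, M., Tucker, G., Zhou, M., Levine, S., and Finn, C. (2020). Meta-learning without memorization. *ICLR*.

## Appendix A. Proofs for Section 3

**Proof of Proposition 3.1.** The quantity $\frac nN\mathcal L_{\rm in}+\frac kN\hat{\mathcal L}$ is the mean, over contexts, of the average loss on all $N$ examples. It is therefore at least $\mathcal L_0$. Rearranging gives the claim. ∎

**Leaky splits are regular.** Inside the context, $c_i=1/n$ and $q_i=\pi/n$. Outside, $c_i=0$ and $q_i=(1-\pi)/k$. Hence, with the values in (3),
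$$\|c-\mathbf 1/N\|^2=\kappa,\qquad q-\mathbf 1/N=\rho_N(c-\mathbf 1/N),\qquad \mathrm{Cov}(c)=\frac{\kappa}{N-1}\Big(I_N-\frac{\mathbf 1\mathbf 1^\top}N\Big).\tag{7}$$
The last identity follows from symmetry. These identities give regularity, with $\rho=(\pi-\nu)/(1-\nu)$.

**Smoothness.** Let $\Omega$ be an open cube containing the compact set $\mathcal Z$, and put $s=d+2$. We view measures as elements of the Hilbert space dual to the Sobolev space $H^s(\Omega)$. By Sobolev embedding, the point masses are uniformly bounded in this space. In particular, $\|\hat\mu-P\|=O_P(N^{-1/2})$.

A map of $(\theta,\mu)$ is *smooth* if it is infinitely Fréchet differentiable near every pair with $\mu$ a probability measure on $\mathcal Z$, and each derivative is bounded over such pairs when $\theta$ is bounded. For finite $\mathcal Z$, this amounts to ordinary smoothness in the weights and token frequencies.

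**Lemma A.1.** *For a softmax transformer, $(\theta,\mu)\mapsto e(\cdot\,;\mu)$ is smooth, with coordinates in $C^s(\bar\Omega)$.*

*Proof.* Regard each coordinate of a context or query state as an element of the Banach algebra $\mathcal A=C^s(\bar\Omega)$. Lookup tables are extended to $\Omega$ by fixed smooth bump functions. The initial states are linear in $\theta$, and we use induction over layers.

The pairing $(h,\mu)\mapsto\int h\,d\mu$ is bounded and bilinear, because $\mathcal A$ embeds continuously in $H^s(\Omega)$. Expand the exponential in (4). The term of order $j$ is an $\mathcal A$-valued polynomial in the states, weights and $\mu$. On bounded sets of complex arguments its norm is at most $C^{j+1}/j!$. The numerator and denominator are thus entire, with derivatives bounded on bounded sets.

For a probability measure $\mu$ and bounded $\theta$, the denominator is bounded below by a positive constant. Composition with an infinitely differentiable function is a smooth operation on $\mathcal A$, with derivatives bounded on bounded sets. This handles the division and the MLP. ∎

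## Appendix B. Proofs for Section 4

Let $X_j$, $Y_j$ and $\xi_j$ hold the inputs, labels and noise of fold $j$, and put $u_j=X_j^\top Y_j/k$. A bar denotes an average over folds. The context for fold $j$ enters through
$$u_{-j}=\frac1{K-1}\sum_{l\ne j}u_l=u-\frac{u_j-u}{K-1}.$$
The loss is $N^{-1}\sum_j\|Y_j-X_jWu_{-j}\|^2$. It is a convex quadratic, so $W_{\rm TT}$ is a global minimizer.

**Proof of Proposition 4.1.** The $u_j$ are independent and have densities. As $K\le d$, they are almost surely linearly independent. So are the $u_{-j}$, since $\mathbf 1\mathbf 1^\top-I_K$ is invertible. The vectors $Wu_{-j}$ can therefore be chosen freely, and at a minimizer each equals the least-squares fit $\hat\beta_j$ to fold $j$.

Since $u$ is the average of the $u_{-j}$, the vector $W_{\rm TT}u$ is the average of the $\hat\beta_j$. These are independent and unbiased. Each has mean squared error $\sigma^2\mathbb E\,\mathrm{tr}(X_j^\top X_j)^{-1}=\sigma^2d/(k-d-1)$. Dividing by $K$ gives the formula. ∎

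**Proof of Theorem 4.2.**

*Step 1: rescaling.* Define
$$b=\sqrt k\,(Wu-\beta),\quad B=-\frac W{K-1},\quad \gamma_j=\sqrt k\,(u_j-\beta),\quad S_j=\frac{X_j^\top X_j}k,\quad h_j=\frac{X_j^\top\xi_j}{\sqrt k},$$
and put $g_j=\gamma_j-\bar\gamma$. Then $Wu_{-j}=\beta+(b+Bg_j)/\sqrt k$. Up to an additive constant, $k\hat{\mathcal L}$ equals
$$\hat Q(b,B)=\frac1K\sum_j\Big[(b+Bg_j)^\top S_j(b+Bg_j)-2h_j^\top(b+Bg_j)\Big].$$
The pair $(b,B)$ ranges over the solutions of $Bu=-(\beta+b/\sqrt k)/(K-1)$.

For $k=1$ there is a further constraint. Adding to $W$ an antisymmetric matrix $A$ with $Au=0$ leaves the loss unchanged, because $x_i^\top A(Nu-x_iy_i)=0$. Gradient descent therefore preserves the antisymmetric part of the compression of $W$ to $u^\perp$. Call this part $A_0$, and set $A_0=0$ when $k\ge2$.

For $w\ne0$, let $\mathcal B(w)=\{B:Bw=0\}$. When $k=1$, also require the compression of $B$ to $w^\perp$ to be symmetric. The limit of gradient descent minimizes $\hat Q$ over
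$$B=B_0-\frac1{K-1}\Big(\frac{(\beta+b/\sqrt k)u^\top}{\|u\|^2}+A_0\Big),\qquad b\in\mathbb R^d,\quad B_0\in\mathcal B(u).\tag{8}$$
Since $u-\beta=O_P(N^{-1/2})$, we have $\mathcal B(u)=O\mathcal B(\beta)O^\top$ for a rotation $O=I_d+O_P(N^{-1/2})$.

The triples $(\gamma_j,S_j,h_j)$ are i.i.d., with all moments bounded uniformly in $k$, and $\bar\gamma=O_P(K^{-1/2})$. Use (8) and $O$ to view $\hat Q$ as a quadratic polynomial on $\mathbb R^d\times\mathcal B(\beta)$. By Chebyshev's inequality, its coefficients are within $O_P(K^{-1/2})$ of those of
$$Q_k(b,B)=\mathbb E\big[(b+B\gamma_1)^\top S_1(b+B\gamma_1)-2h_1^\top(b+B\gamma_1)\big].$$

*Step 2: strong convexity, uniformly in $k$.* Let $(x_1,y_1),\dots,(x_k,y_k)$ be the first fold. The quadratic part of $Q_k$ is $E=\mathbb E\,(x_1^\top(b+B\gamma_1))^2$.

Suppose $k\ge2$. Condition on $(x_1,y_1)$ and use $\mathrm{Cov}(xy)=vI_d+\beta\beta^\top$ to get $E\ge\frac v2\|B\|_F^2$. The triangle inequality gives $\|b\|\le\sqrt E+C\|B\|_F$.

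Suppose $k=1$ and $E=0$. Then $x^\top b+y\,x^\top Bx=0$ almost surely. Since $\sigma>0$, this forces $B$ to be antisymmetric and $b=0$. The only antisymmetric matrix in $\mathcal B(\beta)$ is zero.

Thus $Q_k$ is uniformly strongly convex, with bounded coefficients. If $(b_k,B_k)$ is its minimizer, the limit of gradient descent satisfies
$$(b,B)=(b_k,B_k)+O_P(K^{-1/2}).\tag{9}$$

*Step 3: the minimizer.* When $B\beta=0$,
$$Q_k(b,B)+k\sigma^2=k\,\mathbb E\big(y_1-x_1^\top(\beta+b/\sqrt k)-x_1^\top Bu_1\big)^2.$$
This problem is invariant under orthogonal maps that fix $\beta$. Its unique minimizer therefore has $\beta+b_k/\sqrt k=s\beta$ and $B_k=\lambda P_\perp$, for scalars $s,\lambda$.

Put $Z=x_1^\top P_\perp u_1=k^{-1}\sum_{i\le k}y_i\,x_1^\top P_\perp x_i$. The vectors $P_\perp x_i$ are independent of the pairs $(x_i^\top\beta,y_i)$, so
$$\mathbb E[Zy_1]=\frac{(d-1)v}k,\qquad \mathbb E[Z\,x_1^\top\beta]=\frac{(d-1)\|\beta\|^2}k,\qquad \mathbb EZ^2=\frac{(d-1)(d+k)v}{k^2}.$$
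The normal equations are
$$s+\frac{(d-1)\lambda}k=1,\qquad s\|\beta\|^2+\frac{(d+k)v\lambda}k=v.$$
Their solution is $\lambda=k\omega_k$ and $s=1-(d-1)\omega_k$. With (9), this proves the first two claims.

*Step 4: comparison with least squares.* Differentiate $\hat Q$ in $b$ with $B_0$ fixed. By (8), $\partial B/\partial b=O_P(K^{-1}k^{-1/2})$. Since $\bar g=0$, stationarity gives
$$\bar Sb-\bar h=-\frac1K\sum_j(S_j-I_d)Bg_j+O_P(K^{-1}k^{-1/2}).$$
The left side equals $\sqrt k\,\bar S\,(W_{\rm TT}u-\hat\beta)$. Multiply by $\sqrt k$. The matrices $\sqrt k(S_j-I_d)$ have uniformly bounded moments, so (9) and Chebyshev's inequality give
$$k\bar S\,(W_{\rm TT}u-\hat\beta)=-k\omega_k\,\mathbb E\big[(xx^\top-I_d)P_\perp xy\big]+o_P(1)=-k\omega_k(d-1)\beta+o_P(1).$$
Finally, $\bar S\to I_d$ in probability, and $k\omega_k\to\sigma^2/v$ when $k\to\infty$. ∎

**Proof of Corollary 4.3.** The bias $(d-1)\omega_k\beta$ vanishes exactly when $k\to\infty$, that is, when $K=o(N)$. This condition is also necessary for the second statement. Under it,
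$$\sqrt N(W_{\rm TT}u-\hat\beta)=-\frac K{\sqrt N}\Big(\frac{(d-1)\sigma^2}v\beta+o_P(1)\Big),$$
which gives the second threshold. Setting $k=1$ in Theorem 4.2 gives the last claim. ∎

## Appendix C. Proofs for Section 5

### C.1 The Response Law

Write $\hat R(w)=\int\ell(w;z)\,d\hat\mu(z)$, and define $\Psi_N$ by
$$\hat{\mathcal L}(\theta)=\hat R(F(\theta,\hat\mu))+\kappa\Psi_N(\theta).$$

**Lemma C.1.** *For a regular design, $\nabla\Psi_N\to\nabla\Psi$ in probability, uniformly on bounded sets, for a smooth function $\Psi$. On $\mathcal M=\{\theta:F(\theta,P)=w^*\}$ we have $\Psi=\Phi-\frac{\rho^2}2\|\varphi^*\|^2$.*

*Proof.* Let $G(\theta,\mu,\mu')=\int\ell(F(\theta,\mu);z)\,d\mu'(z)$. This map is smooth, and linear in $\mu'$. Put $\psi_i=\delta_{z_i}-P$, $\tilde c=c-\mathbf 1/N$ and $\tilde q=q-\mathbf 1/N$. Then
$$\hat{\mathcal L}(\theta)=\mathbb E_{\rm ep}\,G(\theta,\hat\mu+\Delta,\hat\mu+\Delta'),\qquad \Delta=\sum_i\tilde c_i\psi_i,\quad\Delta'=\sum_i\tilde q_i\psi_i.$$

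The $\psi_i$ are independent, centered and bounded in a Hilbert space. Expanding the norm gives $\mathbb E\|\sum_ia_i\psi_i\|^4\le C\|a\|^4$ for every fixed $a$. By regularity and Markov's inequality,
$$\mathbb E_{\rm ep}\|\Delta\|^4=O_P(\kappa^2),\qquad\mathbb E_{\rm ep}\|\Delta'\|^2=O_P(\kappa).\tag{10}$$

Expand $G$ to second order at $(\hat\mu,\hat\mu)$. The first-order terms average to zero because the design is balanced. The remainder is at most $C(\|\Delta\|^3+\|\Delta\|^2\|\Delta'\|)$, whose average is $O_P(\kappa^{3/2})$. Evaluating the second derivatives at $(P,P)$ instead changes the result by $o_P(\kappa)$. Therefore
$$\Psi_N(\theta)=\kappa^{-1}\,\mathbb E_{\rm ep}\Big[\tfrac12G_{\mu\mu}[\Delta,\Delta]+G_{\mu\mu'}[\Delta,\Delta']\Big]+o_P(1),\tag{11}$$
uniformly for bounded $\theta$.

For a bounded bilinear form $B$ and a deterministic matrix $M$, the sum $\sum_{i,j}M_{ij}B[\psi_i,\psi_j]$ has mean $\mathrm{tr}(M)\,\mathbb EB[\psi_1,\psi_1]$. Its variance is at most $C\|M\|_F^2$. Indeed, the diagonal terms are independent, and off-diagonal terms with different index sets are uncorrelated.

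The two terms in (11) are such sums, with $M=\mathrm{Cov}(c)$ and $M=\mathrm{Cov}(c,q)$. By (2), these matrices have traces $\kappa$ and $\rho_N\kappa$. Both have Frobenius norm $o(\kappa)$. For the second, take an independent copy $(\tilde c',\tilde q')$ and apply Cauchy–Schwarz:
$$\|\mathrm{Cov}(c,q)\|_F^2=\mathbb E\big[(\tilde c^\top\tilde c')(\tilde q^\top\tilde q')\big]\le\|\mathrm{Cov}(c)\|_F\,\|\mathrm{Cov}(q)\|_F=o(\kappa^2).$$
Hence $\Psi_N(\theta)$ converges in probability to
$$\Psi(\theta)=\tfrac12\,\mathbb E\,G_{\mu\mu}[\psi_1,\psi_1]+\rho\,\mathbb E\,G_{\mu\mu'}[\psi_1,\psi_1].$$
By (10), the main term of (11) has Lipschitz constant $O_P(1)$ on bounded sets, so the convergence is uniform there. The same argument, applied to $\nabla_\theta G$, gives convergence of the gradients.

On $\mathcal M$, the identity $\nabla R(w^*)=0$ and the chain rule give, for $\psi=\delta_z-P$,
$$G_{\mu\mu}[\psi,\psi]=\varphi_\theta(z)^\top H\varphi_\theta(z),\qquad G_{\mu\mu'}[\psi,\psi]=\nabla\ell(w^*;z)^\top\varphi_\theta(z)=-\varphi^*(z)^\top H\varphi_\theta(z).$$
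Thus $\Psi=\frac12\|\varphi_\theta\|^2-\rho\langle\varphi_\theta,\varphi^*\rangle$ on $\mathcal M$. ∎

**Proof of Theorem 5.2.** The flow $\theta_N$ exists for all time because $\hat{\mathcal L}$ is smooth and nonnegative. Every subsequence has a further subsequence along which $\hat\mu\to P$ and the convergence in Lemma C.1 hold almost surely. It suffices to argue deterministically along it, with constants that do not depend on the realization.

Since $J\Pi=0$, the curve $\vartheta$ stays in $\mathcal M$. Along this curve $\ker J$ is the tangent space of $\mathcal M$, so Lemma C.1 gives $\dot\vartheta=-\Pi\nabla\Psi(\vartheta)$.

Choose a compact neighborhood $\mathcal U$ of $\vartheta([0,T])$ on which $J$ has rank $p$. Take it small enough that $F(\mathcal U,P)$ lies inside an open ball around $w^*$ on which $R$ is strongly convex. For large $N$, the same properties hold for $\hat J=\partial_\theta F(\cdot,\hat\mu)$ and $\hat R$, with uniform constants, and $\hat w\to w^*$. Let $\hat\Pi$ project onto $\ker\hat J$, and put $r(t)=F(\theta_N(t),\hat\mu)-\hat w$.

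*Step 1: reaching the manifold.* Fix a small $\epsilon>0$. The gradient $\nabla\hat{\mathcal L}$ converges locally uniformly to that of $R(F(\cdot,P))$. Assumption 5.1(b) and continuous dependence for ODEs give a time $t_0$, independent of $N$, such that for large $N$,
$$\|\theta_N(t_0)-\theta_1\|+\|r(t_0)\|\le\epsilon.$$
In the next two steps, $t$ runs from $t_0$ until time $T/\kappa$ or the first exit from $\mathcal U$, whichever comes first. The constants do not depend on $\epsilon$.

*Step 2: staying near the manifold.* We have $\dot\theta_N=-\hat J^\top\nabla\hat R-\kappa\nabla\Psi_N$. Let $E=\hat R(F(\theta_N,\hat\mu))-\hat R(\hat w)$. The quantities $E$, $\|r\|^2$ and $\|\hat J^\top\nabla\hat R\|^2$ agree up to constant factors. Young's inequality gives
$$\dot E=-\|\hat J^\top\nabla\hat R\|^2-\kappa\,\nabla\hat R^\top\hat J\,\nabla\Psi_N\le-2aE+C\kappa^2$$
for a constant $a>0$. Consequently,
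$$\|r(t)\|\le C\big(\epsilon e^{-a(t-t_0)}+\kappa\big),\qquad\|\dot\theta_N\|\le C(\|r\|+\kappa).\tag{12}$$

*Step 3: moving along the manifold.* Let $\hat J^+=\hat J^\top(\hat J\hat J^\top)^{-1}$. Then
$$\dot\theta_N=\hat J^+\hat J\dot\theta_N+\hat\Pi\dot\theta_N=\hat J^+\dot r-\kappa\,\hat\Pi\nabla\Psi_N.$$
The time derivative of $\hat J^+$ has norm at most $C\|\dot\theta_N\|$. Integration by parts and (12) yield
$$\Big\|\int_{t_0}^t\hat J^+\dot r\Big\|\le C(\epsilon+\kappa)+C\int_{t_0}^t\|r\|(\|r\|+\kappa)\le C(\epsilon+\kappa).$$
Moreover, $\hat\Pi\nabla\Psi_N$ converges uniformly on $\mathcal U$ to the Lipschitz field $\Pi\nabla\Psi$. Grönwall's inequality in the time variable $\kappa t$ gives
$$\big\|\theta_N(t)-\vartheta(\kappa(t-t_0))\big\|\le C\epsilon+o(1).$$
For small $\epsilon$, this excludes an exit from $\mathcal U$. Since $\kappa t_0\to0$ and $\epsilon$ is arbitrary, $\theta_N(\tau/\kappa)\to\vartheta(\tau)$. Finally, (12) gives $\|r(\tau/\kappa)\|\le C\kappa$ for large $N$. ∎

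### C.2 Convergence of the Response

**Lemma C.2.** *Suppose a nonnegative function $E$ along a curve $\theta(t)$ satisfies $\dot E=-\|\dot\theta\|^2\le-\lambda^2E$, with $\lambda>0$. Then $E(t)\le E(0)e^{-\lambda^2t}$, and the curve has length at most $2\sqrt{E(0)}/\lambda$.*

*Proof.* The first claim is Grönwall's inequality. For the second, integrate $\frac d{dt}\sqrt E\le-\frac\lambda2\|\dot\theta\|$ while $E>0$. The curve is constant once $E=0$. ∎

We also use the following fact. Each sublevel set of $R$ is compact, and on it
$$\|\nabla R(w)\|^2\ge a\,(R(w)-R(w^*))\tag{13}$$
for some $a>0$. Near $w^*$ this follows from $H\succ0$. Away from $w^*$ it follows from compactness, since convexity excludes other stationary points.

**Proof of Corollary 5.3.** The bias $b$ gives $JJ^\top\succeq I_p$ everywhere. By (13) and Lemma C.2, the flow in Assumption 5.1(b) has finite length and converges to a point of $\mathcal M$. The solution of (5) exists for all time, because its vector field is smooth and $\int\|\dot\vartheta\|^2\le\Phi(\theta_1)$.

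The set of accumulation points is invariant under (5), and $\Phi$ is constant on it. Hence $\Pi\nabla\Phi=0$ there. Through such a point, consider the curve
$$\lambda\mapsto\big(b+(1-\lambda)UF_0(\theta',P),\ \lambda U,\ \theta'\big).$$
It lies in $\mathcal M$ and has response $\lambda\varphi_\theta$. The derivative of $\Phi$ along it at $\lambda=1$ is $\langle\varphi_\theta-\rho\varphi^*,\varphi_\theta\rangle$, which must therefore vanish. ∎

The next lemma uses the fact that a real-analytic function on Euclidean space is either identically zero or nonzero almost everywhere.

**Lemma C.3.**

*(a) If the hidden width is at least $|\mathcal Z|$, almost every softmax transformer is sensitive.*

*(b) Let $e_1,\dots,e_r$ be distinct vectors. Suppose that, for all $(u,b)$,*
$$\sum_i\big[a_i\tanh(u^\top e_i+b)+(u^\top v_i)\tanh'(u^\top e_i+b)\big]=0.$$
*Then all the scalars $a_i$ and vectors $v_i$ vanish.*

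*(c) The matrix of values of $r$ linearly independent analytic functions at $m\ge r$ points has rank $r$ for almost every choice of the points.*

*Proof.* (a) Sensitivity says that a product of squared distances and Gram determinants is nonzero. This product is analytic in the weights, so one example suffices. Embed the context tokens as standard basis vectors and the queries as distinct vectors. Take $W_{QK}=0$ and $W_V$ equal to the identity in one head of the first layer. Set all other value matrices and MLP outputs to zero. Then $e(x;\mu)$ is the embedding of $x$ plus the frequency vector $\mu$, which is sensitive.

(b) Fix $u$ such that the numbers $u^\top e_i$ are distinct, and continue the identity to complex $b$. Let $\zeta$ be a pole of $\tanh$. All its poles are simple and purely imaginary, so only term $i$ can be singular at $b=\zeta-u^\top e_i$. The double pole forces $u^\top v_i=0$, and the simple pole then forces $a_i=0$. Such $u$ are dense, so $v_i=0$.

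(c) Linear independence gives $r$ points at which the determinant is nonzero. This determinant is analytic in the points. ∎

**Proof of Theorem 5.4.** Assumption 5.1(a) holds with $F$ the table of logits. Let $\mathcal V$ be the finite-dimensional space of functions $\mathcal Z\to\mathbb R^p$ with mean zero under $P$. It contains $\varphi^*$ and every $\varphi_\theta$. Evaluation at $\delta_z-P$ identifies $\mathcal V$ with the linear maps from the tangent space of the simplex to $\mathbb R^p$. Define
$$\mathcal F(\theta)=\big(F(\theta,P),\varphi_\theta\big)\in\mathbb R^p\times\mathcal V.$$

*Step 1: the adapter controls $\mathcal F$.* For one neuron $(u,b)$ and each $x$, record the value of $\mu\mapsto\tanh(u^\top e(x;\mu)+b)$ at $P$ and its $|\mathcal Z|-1$ partial derivatives there. By sensitivity and Lemma C.3(b), these $|\mathcal X||\mathcal Z|$ functions of $(u,b)$ are linearly independent. By Lemma C.3(c), $\partial_A\mathcal F(\theta_0)$ is onto for almost every $(U,b)$.

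The map $\alpha^{-1}\partial_A\mathcal F$ is continuous in the other weights and depends on neither $A$ nor $\alpha$. So there are $r_0,\lambda>0$, independent of $\alpha$, with the following property on the ball $\|\theta-\theta_0\|\le r_0$. Every $\eta\in\mathbb R^p\times\mathcal V$ has a preimage under $\partial_\theta\mathcal F$ of norm at most $\|\eta\|/(\alpha\lambda)$. In particular, $JJ^\top\succeq\alpha^2\lambda^2I_p$ there.

*Step 2: the fast phase.* The initial risk does not depend on $\alpha$. By (13) and Lemma C.2, the flow in Assumption 5.1(b) travels at most $C/\alpha$ while in the ball. For large $\alpha$ it cannot leave, and it converges to a point $\theta_1\in\mathcal M$ with $\|\theta_1-\theta_0\|\le C/\alpha$. This verifies Assumption 5.1(b). At $\theta_1$ we have $\alpha\|A\|\le C$, so $\Phi(\theta_1)$ is bounded independently of $\alpha$.

*Step 3: the slow phase.* At a point of the ball, put $\eta=\varphi_\theta-\rho\varphi^*$. Choose $\zeta$ with $\partial_\theta\mathcal F\,\zeta=(0,\eta)$ and $\|\zeta\|\le\|\eta\|/(\alpha\lambda)$. Then $\zeta\in\ker J$, and
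$$\|\eta\|^2=\nabla\Phi^\top\zeta\le\|\Pi\nabla\Phi\|\,\|\zeta\|.$$
Hence $\|\Pi\nabla\Phi\|^2\ge2\alpha^2\lambda^2\Phi$. By Lemma C.2, $\vartheta$ also travels at most $C/\alpha$. For large $\alpha$ it stays in the ball for all time, and $\Phi(\vartheta(\tau))\le Ce^{-2\alpha^2\lambda^2\tau}$. Theorem 5.2 and the continuity of $\theta\mapsto\varphi_\theta$ finish the proof. ∎

### C.3 Leave-One-Out

We use Theorem 3 of Soudry et al. (2018). On linearly separable data $(\chi_i,y_i)$, gradient descent on the logistic loss, with a small enough step size and any initial value, satisfies $a(t)/\log t\to\hat a$. Here $\hat a$ is the vector of least norm with $y_i\hat a^\top\chi_i\ge1$ for all $i$.

**Proof of Theorem 5.5.** Sensitivity makes $(x,\mu)\mapsto e(x;\mu)$ injective for $\mu$ near $P$. A query $z=(x,y)$ has the context $\mu_{-z}=(N\hat\mu-\delta_z)/(N-1)$. Fix $x_0\in\mathcal X$. With probability tending to one, every $z$ occurs in the prompt and the $|\mathcal Z|+1$ states
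$$e_z=e(x;\mu_{-z})\quad(z\in\mathcal Z),\qquad e_0=e(x_0;\hat\mu)$$
are distinct. There are only countably many pairs $(N,\hat\mu)$, so it suffices to prove the claim for one such pair and almost every $(U,b)$.

Put $\chi_z=\tanh(Ue_z+b)$ and $\chi_0=\tanh(Ue_0+b)$. By Lemma C.3(b,c), these vectors are linearly independent for almost every $(U,b)$. The training data are then separable, and the TTT loss tends to zero. Both labels have positive probability at $x_0$, so the test loss diverges provided that $\hat a^\top\chi_0\ne0$.

Let $\mathcal S\subseteq\mathcal Z$ be the nonempty set of active margin constraints, with label vector $y_{\mathcal S}$. By the optimality conditions, $\hat a$ is the solution of least norm to $a^\top\chi_z=y$ for $z=(x,y)\in\mathcal S$. Let $s_j\in\mathbb R^{\mathcal S}$ and $t_j\in\mathbb R$ be the values of neuron $j$ at $(e_z)_{z\in\mathcal S}$ and at $e_0$. Then
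$$\hat a^\top\chi_0=y_{\mathcal S}^\top\eta,\qquad\eta=\Gamma^{-1}\sum_js_jt_j,\qquad\Gamma=\sum_js_js_j^\top.$$
For each of the finitely many sets $\mathcal S$, the function $\det(\Gamma)\,y_{\mathcal S}^\top\eta$ is analytic in $(U,b)$. It remains to show that it is not identically zero.

Choose $|\mathcal S|$ neurons that make $\Gamma$ invertible, and set the others to zero. Now switch on one more neuron, with values $(s,t)$. By the Sherman–Morrison formula, $y_{\mathcal S}^\top\eta$ changes by
$$\frac{(y_{\mathcal S}^\top\Gamma^{-1}s)\,(t-s^\top\eta)}{1+s^\top\Gamma^{-1}s}.$$
By Lemma C.3(b), both factors in the numerator are nonzero analytic functions of the new neuron. So $y_{\mathcal S}^\top\eta$ is not constant, and in particular not identically zero. ∎

### C.4 Risk

**Proof of Corollary 5.6.** Taylor expansion of $\nabla\hat R(\hat w)=0$ gives $\hat w-w^*=\int\varphi^*d\hat\mu+o_P(N^{-1/2})$. In both cases $\|\tilde\mu-\hat\mu\|=O_P(N^{-1/2})$ and $\kappa=O(1/N)$. Theorem 5.2 and the smoothness of $F$ then give
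$$F(\theta_N(\tau/\kappa),\tilde\mu)-w^*=\int\varphi^*\,d\hat\mu+\int\varphi\,d(\tilde\mu-\hat\mu)+o_P(N^{-1/2}).$$
After multiplication by $\sqrt N$, this converges in distribution to a centered Gaussian vector $Z$. The scaled excess risk converges to $Z^\top HZ$.

For a reused context, the two integrals are uncorrelated. They contribute $\|\varphi^*\|^2$ and $(\nu^{-1}-1)\|\varphi\|^2$ to $\mathbb E[Z^\top HZ]$. For a fresh context, regroup them as the independent terms $\int(\varphi^*-\varphi)\,d\hat\mu$ and $\int\varphi\,d\tilde\mu$. This gives the second formula. Completing the square in it yields
$$\mathcal E=\frac{\|\varphi^*\|^2}{1+\nu}+\frac{1+\nu}\nu\Big\|\varphi-\frac\nu{1+\nu}\varphi^*\Big\|^2.$$
Finally, $\rho=(\pi-\nu)/(1-\nu)$ equals $\nu/(1+\nu)$ exactly when $\pi=2\nu/(1+\nu)$. This proves (6). ∎

### C.5 Real-Valued Inputs

We use Jackson's theorem: a function $h\in C^s$ on a cube is uniformly within $Cr^{-s}\|h\|_{C^s}$ of a polynomial of degree at most $r$.

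**Proof of Theorem 5.7.** All estimates below are uniform in $\theta\in\Theta$ and in $i$. Let $\Delta=\mu_c-\hat\mu$. Let $m_i$ and $v_i$ be the mean and variance of $f_\theta(x_i;\mu_c)$ over episodes with $I=i$.

*Step 1: conditional moments.* Conditioning on $I=i$ reweights the law of $c$ by the bounded factor $Nq_i$. So (7) and (10) give
$$\mathbb E_{\rm ep}[\Delta\mid I=i]=\frac{N\rho_N\kappa}{N-1}(\delta_{z_i}-\hat\mu),\qquad\mathbb E_{\rm ep}[\|\Delta\|^4\mid I=i]=O_P(\kappa^2).$$

A uniform subset can be turned into a uniform subset containing $i$, or one avoiding $i$, by at most one random swap. A swap changes $\Delta$ by $O(1/N)$. Hence, for a bounded bilinear form $B$, (7) gives
$$\mathbb E_{\rm ep}\big[B[\Delta,\Delta]\mid I=i\big]=\frac\kappa{N-1}\sum_jB[\delta_{z_j}-\hat\mu,\delta_{z_j}-\hat\mu]+O_P(\kappa^{3/2}).$$

Expand $f_\theta(x_i;\hat\mu+\Delta)$ to second order. By Lemma A.1, its derivatives in $\mu$ are Lipschitz in $(\theta,x,\mu)$. The law of large numbers therefore holds uniformly over $(\theta,x)$, and
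$$m_i=f_\theta(x_i;\hat\mu)+\kappa\,(t_i+o_P(1)),\qquad\frac1N\sum_iv_i=\kappa\,(V(\theta)+o_P(1)).$$
Here
$$t_i=\rho\,\varphi_\theta(x_i;z_i)+b_\theta(x_i),\qquad b_\theta(x)=\tfrac12\,\mathbb E_{z'}\,\partial^2_\mu f_\theta(x;P)[\delta_{z'}-P,\delta_{z'}-P].$$

*Step 2: minimizing over $g$.* Equip $\mathbb R^N$ with the inner product $\langle a,a'\rangle_N=a^\top a'/N$. Let $Q$ project onto the orthogonal complement of the vectors $(g(x_i))_{i\le N}$, as $g$ ranges over the allowed polynomials. Then
$$\min_g\hat{\mathcal L}=\|Q(y-m)\|_N^2+\frac1N\sum_iv_i.$$
Jackson's theorem with $s=d+2$ gives $\|Q\,(f_\theta(x_i;\hat\mu))_i\|_N=O(N^{-(d+2)/(d+1)})=o(\kappa)$. With $L_N=\|Qy\|_N^2$, it follows that
$$\min_g\hat{\mathcal L}=L_N+\kappa\big(V(\theta)-2\langle Qy,t\rangle_N+o_P(1)\big).$$

Write $y=y^*+\xi$, where $y_i^*=\mathbb E[y_i\mid x_i]$. Polynomials are dense in $L^2$ of the input distribution, so $\|Qy^*\|_N\to0$ in probability. The projection $I_N-Q$ depends only on the inputs and has rank $O(N^{d/(d+1)})$, so $\mathbb E\|(I_N-Q)\xi\|_N^2\to0$. Thus $\|Qy-\xi\|_N\to0$ in probability.

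Since $\mathbb E[\xi_i\,b_\theta(x_i)]=0$, the uniform law of large numbers gives $\langle Qy,t\rangle_N\to\rho D(\theta)$. This proves the expansion.

*Step 3: the sign.* Take $\theta\in\Theta$ with $D(\theta)\ne0$. Multiplying $W_{\rm out}$ by $\lambda$ turns $V-2\rho D$ into $\lambda^2V-2\lambda\rho D$. For a small $\lambda$ of the right sign, this equals $-4c_0$ for some $c_0>0$. With probability tending to one, every minimizer therefore satisfies $V-2\rho D\le-2c_0$. As $V\ge0$, it satisfies $\rho D\ge c_0$. ∎
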